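# Conflict Dimension in Optimal-Error Estimation: A Characterization for Bounded Losses and Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest error attainable by a class of models is a basic quantity to estimate from data. Uniform convergence, proper learnability and effective sparsity each allow this to be done independently of the alphabet size, but none of them is necessary. We give a necessary and sufficient condition. *For any class of $[0,1]$-valued losses, the optimal error can be estimated uniformly over discrete distributions if and only if the conflict dimension of the class is finite at every scale.* This dimension is a scale-sensitive colorful Helly number. When it is finite, the optimal training loss is a valid estimator. At fixed accuracy, and up to logarithms and constant changes of scale, this estimator needs a sample size between linear and quadratic in the dimension, and both extremes occur.

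We obtain two further results for classification with an unbounded label set. First, there is a class whose optimal error can be estimated at rate $\sqrt{\ln n/n}$ although the class cannot be PAC learned, even improperly. Second, the Natarajan dimension characterizes when one can estimate a value lying between the Bayes error and the optimal error of the class. We also bound the error in estimating the best value in a class of history-dependent policies, given recorded propensities bounded away from zero.

## 1 Introduction

Deciding from a sample how well a class of models can perform is a central task in machine learning and stochastic optimization. Let $p$ be an unknown discrete distribution on an alphabet $\mathcal Z$, and let $\hat p_n$ be the empirical distribution of $n$ i.i.d. samples. Describe each model by its local errors $f:\mathcal Z\to[0,1]$. Its population error is then $\langle f,p\rangle=\sum_z f(z)p(z)$.

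Anonymous (2026) bounds $\langle f,p-\hat p_n\rangle$ for data-dependent $f$ through its effective sparsity and a missing-mass term. That work argues that the sample size should reflect the complexity of the functional being estimated, whatever the size of the alphabet. This raises the question of what exactly that complexity is. We answer it for the functional behind model fitting, the optimal error of a class $\mathcal F$:

$$L(p)=\inf_{f\in\mathcal F}\langle f,p\rangle. \tag{1}$$

Here a data-dependent model may overfit without harm, provided that some other model attains its training error on the population. Conditions that control each $f$ separately therefore ask for too much.

Our first contribution is a characterization of the classes of bounded losses for which (1) can be estimated uniformly over discrete distributions. Informally, a *conflict* is a finite list of accuracy requirements that no mixture of models comes close to meeting. The *conflict dimension* is the largest number of conflicts such that any choice of one requirement from each can be met. Estimation is possible exactly when this dimension is finite at every scale, and the dimension determines the sample complexity up to a polynomial and a constant change of scale.

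Our second contribution separates estimation from learning. For 0–1 losses, the characterization can be stated using only realizable sets, and it becomes an extension of the Natarajan dimension. We exhibit a multiclass problem whose optimal training error is within $7\sqrt{\ln(2n)/n}$ of the optimal population error in expectation. On the same problem, every learner has worst-case realizable error at least $1/2$ at every sample size. We also show that the ordinary Natarajan dimension, which does not characterize learning (Brukhim et al., 2022), characterizes an improper form of error estimation.

Our third contribution applies these bounds to the best value in a class of history-dependent policies. The upper bound assumes recorded propensities bounded away from zero. The lower bound holds even with interactive access to the environment.

**Roadmap.** Section 2 discusses earlier work. Section 3 states the characterization, Section 4 treats classification, and Section 5 treats off-policy evaluation. The appendices contain the proofs.

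**Notations.** All data distributions have countable support. We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. The set of finite mixtures of members of $\mathcal F$ is $\operatorname{conv}\mathcal F$. A *transversal* of nonempty sets $S_1,\dots,S_d$ is a set $\{v_1,\dots,v_d\}$ with $v_i\in S_i$. The sets $S_i$ may overlap or coincide.

## 2 Related work

**Estimating the optimal error.** Uniform convergence is characterized by the fat-shattering dimension (Alon et al., 1997). Vapnik (1998) characterizes a strict form of consistency of the training optimum, which requires convergence on a family of subclasses and amounts to one-sided uniform convergence. Shalev-Shwartz et al. (2010) show that proper learnability implies convergence of the training optimum. Our lower bounds use the same birthday argument as theirs.

Sharp or nearly sharp results exist for particular functionals (Jiao et al., 2015; Niles-Weed & Rigollet, 2022), for linear models (Kong & Valiant, 2018), and for testing binary classes (Blais et al., 2021). We know of no earlier dimension that characterizes estimation of (1) for arbitrary bounded losses. The corresponding question for *learning* behaves differently: learnability over finitely supported distributions can be independent of ZFC (Ben-David et al., 2019).

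**Multiclass learning.** Learnability is characterized by the DS dimension, which can be infinite when the dimension of Natarajan (1989) equals one (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). Recent sharp bounds involve both dimensions (Pabbaraju, 2026; Li et al., 2026; Dewasurendra, 2026), so they give no guarantee in that case. Our separation uses the complexes of Januszkiewicz & Świątkowski (2003), which Brukhim et al. brought to learning theory. Their non-learnability is known, and the new assertion is that the optimal error can still be estimated. For binary labels, learning is equivalent to refutation (Vadhan, 2017; Kothari & Livni, 2018).

**Helly-type theorems and containers.** Our definition is modeled on Lovász's colorful Helly theorem (Bárány, 1982) and its approximate versions (Adiprasito et al., 2020). Holmsen (2020) derived fractional Helly theorems from colorful ones by passing to common neighborhoods. Lemma A.2 is a quantitative sampling variant of that implication. Lemma A.1 combines the container method (Kleitman & Winston, 1982; Campos & Samotij, 2024) with an idea of Alon et al. (2021), who run a halving algorithm on weighted shattered sets. Blais & Seth (2023) apply containers to property testing.

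## 3 Optimal-error estimation from i.i.d. samples

Fix a nonempty class $\mathcal F\subseteq[0,1]^{\mathcal Z}$. A *requirement* is a pair $(z,t)\in\mathcal Z\times\mathbb R$, asking for loss at most $t$ at $z$. The *deficit* of a finite set $S$ of requirements is

$$\Delta(S)=\inf_{f\in\operatorname{conv}\mathcal F}\ \max_{(z,t)\in S}\bigl(f(z)-t\bigr),\qquad \Delta(\emptyset)=-\infty.$$

**Definition 3.1** (Conflict dimension). A set $S$ is *feasible* if $\Delta(S)\le0$. For $\gamma>0$, it is a *$\gamma$-conflict* if $\Delta(S)\ge\gamma$. The dimension $\mathrm{cd}_\gamma(\mathcal F)$ is the supremum of all $d\ge0$ for which there are $\gamma$-conflicts $S_1,\dots,S_d$ whose transversals are all feasible.

For example, requiring a classifier to output each of two different labels on one input is a $1/2$-conflict. A conflict can also be large and involve many inputs.

Define the worst-case optimism of the training optimum and the minimax error by

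$$b_n=\sup_p\bigl(L(p)-\mathbb EL(\hat p_n)\bigr),\qquad e_n=\inf_{\widehat L}\sup_p\mathbb E|\widehat L-L(p)|,$$

where $\widehat L$ ranges over all estimators that use $n$ samples. We always have $\mathbb EL(\hat p_n)\le L(p)$. Changing one sample moves $L(\hat p_n)$ by at most $1/n$, so its variance is at most $1/(4n)$. Hence

$$b_n\le\sup_p\mathbb E|L(\hat p_n)-L(p)|\le b_n+\frac1{2\sqrt n}. \tag{2}$$

Our upper bounds use the rate

$$\alpha(n,r)=20\min\left\{\Bigl(\frac{r^2\ln^2n}{n}\Bigr)^{1/3},\ \Bigl(\frac{r^3\ln^2n}{n}\Bigr)^{1/2}\right\}.$$

The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let $\mathcal F\subseteq[0,1]^{\mathcal Z}$ be nonempty and let $\gamma>0$.*

*(a) If $r=1+\mathrm{cd}_\gamma(\mathcal F)$ is finite and $n\ge2$, then $b_n\le3\gamma+\alpha(n,r)$. Moreover, for every discrete $p$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|L(\hat p_n)-L(p)|\le3\gamma+\alpha(n,r)+\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{3}$$

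*(b) For every $n\ge1$ and every integer $d$ with $1\le d\le\mathrm{cd}_\gamma(\mathcal F)$,*

$$b_n\ge\gamma-\frac n{2d},\qquad e_n\ge\frac\gamma2-\frac{n^2}{4d}.$$

The bound (3) involves no alphabet size, observed support or missing mass. On its event, the training error of *any* model in the class, however selected, is attainable on the population within the class, up to the right-hand side.

The main difficulty is that Definition 3.1 concerns configurations in which every transversal can be fitted. A large $b_n$ says only that typical samples can be fitted too well on average. Two lemmas close this gap. The first places every feasible set inside a container that is determined by a few of its elements and holds very few small conflicts. The second removes the remaining conflicts at a small cost in probability mass.

Let $n^*(\varepsilon)$ be the least $n$ with $e_n\le\varepsilon$. Let $n^{\rm tr}(\varepsilon)$ be the least $n$ at which $L(\hat p_n)$ has worst-case mean absolute error at most $\varepsilon$. Theorem 3.1 and (2) give the following.

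**Corollary 3.1** (Characterization). *For any nonempty class of $[0,1]$-valued losses, the following are equivalent:*

1. *Some estimator is uniformly consistent for $L$ over discrete distributions.*
2. *The training optimum $L(\hat p_n)$ is uniformly consistent over discrete distributions.*
3. *$\mathrm{cd}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.*

*With $r=1+\mathrm{cd}_{\varepsilon/4}$, and with $\widetilde O$ hiding powers of $\ln(r/\varepsilon)$,*

$$2\sqrt{\varepsilon\,\mathrm{cd}_{4\varepsilon}}\le n^*(\varepsilon)\le n^{\rm tr}(\varepsilon),\qquad 2\varepsilon\,\mathrm{cd}_{2\varepsilon}\le n^{\rm tr}(\varepsilon)\le\widetilde O\Bigl(\frac{r^2}{\varepsilon^2}\min\Bigl\{r,\frac1\varepsilon\Bigr\}\Bigr).$$

*In particular, $n^*(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $\mathrm{cd}_\varepsilon$ is.*

At fixed accuracy, neither the linear nor the quadratic bound on $n^{\rm tr}$ has an improvable exponent.

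**Proposition 3.1** (Both exponents occur). *For every integer $k\ge4$:*

*(a) some class has $\mathrm{cd}_{1/2}\ge k$ and $b_n\le\sqrt{k/(2n)}$ for all $n$;*

*(b) some class has $\mathrm{cd}_\gamma<3k/\gamma$ for all $\gamma\in(0,1]$, and $b_n\ge1/4$ for all $n\le k^2/4$.*

**Remark 3.1** (Effective sparsity). Suppose each $f\in\mathcal F$ has a center $c\in[0,1]$ with $\sum_{z\in\mathcal Z}|f(z)-c|\le s$. This is the residual mass of Anonymous (2026), summed over the whole alphabet. Then $\mathrm{cd}_\gamma\le s/\gamma^2$, as shown in Appendix B. Effective sparsity is thus one way to bound the dimension.

**Remark 3.2** (Convex losses). The colorful Helly theorem concerns $k+1$ finite families of convex sets in $\mathbb R^k$. It states that if every transversal has a common point, then so does one of the families. Suppose $\ell(w,z)\in[0,1]$ is convex in $w$ on a convex subset of $\mathbb R^k$. By Jensen's inequality, each mixture is dominated by a single $w$. Applying the theorem to the sets $\{w:\ell(w,z)\le t+\gamma/2\}$ gives $\mathrm{cd}_\gamma\le k$ at every scale, with no Lipschitz assumption.

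## 4 Error estimation without learning

### 4.1 Setup

Now let the losses take values in $\{0,1\}$. A finite set $S\subseteq\mathcal Z$ is *realizable* if some $f\in\mathcal F$ vanishes on it. It is *$\gamma$-hard* if some distribution $p$ supported in $S$ has $L(p)\ge\gamma$. Let $\mathrm{nd}_\gamma(\mathcal F)$ be the supremum of all $d$ for which there are $\gamma$-hard sets $S_1,\dots,S_d$ whose transversals are all realizable.

For classifiers $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, take $\mathcal Z=\mathcal X\times\mathcal Y$ and $f_h(x,y)=\mathbf 1\{h(x)\ne y\}$. If the hard sets are restricted to pairs $\{(x,y),(x,y')\}$ with $y\ne y'$, the definition becomes that of the Natarajan dimension $d_{\rm Nat}$. The results of this section are proved in Appendix C.

### 4.2 Main bound

**Theorem 4.1** (Characterization for 0–1 losses). *For a nonempty class of 0–1 losses, $L$ can be estimated uniformly over discrete distributions if and only if $\mathrm{nd}_\gamma<\infty$ for every $\gamma>0$. In that case, put*

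$$r_1=1+\mathrm{nd}_\gamma,\qquad r_2=1+\mathrm{nd}_{1/r_1},\qquad r_3=1+\mathrm{nd}_{1/r_2}.$$

*Then $b_n\le\gamma+\alpha(n,\max\{r_1,r_2,r_3\})$ for $n\ge2$. If $\mathrm{nd}_\gamma\le d$ at all scales, then $b_n\le20(d+1)^{3/2}\ln n/\sqrt n$.*

The last statement turns any colorful Helly theorem into a sampling theorem. For a family of constraints that obeys such a theorem, the largest simultaneously satisfiable fraction can be estimated at a nearly parametric rate.

### 4.3 Separation from learning

For classification with finitely many labels, finite Natarajan dimension implies uniform convergence. Estimability and learnability then coincide. With an unbounded label set they do not.

**Theorem 4.2.** *There is a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, with $\mathcal X$ and $\mathcal Y$ countable, such that for every $n$:*

*(a) every distribution $p$ on $\mathcal X\times\mathcal Y$ satisfies $\mathbb E|L(\hat p_n)-L(p)|\le7\sqrt{\ln(2n)/n}$;*

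*(b) for every learner using $n$ samples, possibly randomized and improper, the supremum of its expected error over realizable distributions is at least $1/2$.*

The reverse separation also holds, by a class of the type studied by Daniely & Shalev-Shwartz (2014). Take disjoint sets $X_k$ of size $2k$. For each $k$-subset $A$ of $X_k$, let $h_A$ output $\star$ on $A$ and the label $A$ elsewhere. This class is learnable: output $h_A$ if the label $A$ appears, and the constant $\star$ otherwise. However, $k$ copies of $X_k\times\{\star\}$ show that $\mathrm{nd}_{1/2}\ge k$ for every $k$.

### 4.4 The role of the Natarajan dimension

An improper learner finds some classifier that is as good as the best one in $\mathcal H$. The corresponding estimation task is to report an error level that is attainable without restriction and is no worse than $L(p)$. This means estimating a point of $[L^*(p),L(p)]$, where $L^*(p)$ is the Bayes error.

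**Theorem 4.3.** *For a nonempty class $\mathcal H$, there are estimators with $\sup_p\mathbb E\operatorname{dist}(\widehat L,[L^*(p),L(p)])\to0$ over discrete distributions if and only if $d_{\rm Nat}<\infty$. For $n\ge2$ and any number of labels,*

$$\mathbb E\operatorname{dist}\bigl(L(\hat p_n),[L^*(p),L(p)]\bigr)\le11\ln n\sqrt{\frac{d_{\rm Nat}+1}{n}}.$$

## 5 Application to off-policy evaluation

**Setup.** Consider a partially observable decision process with horizon $T$, countable observation space, finite action space and total return $G\in[0,1]$. For a history $\tau=(o_1,a_1,\dots,o_T,a_T)$, let $\pi(\tau)$ be the product of the action probabilities of a history-dependent policy $\pi$. For a nonempty policy class $\Pi$, put

$$V^*=\sup_{\pi\in\Pi}V(\pi),\qquad \mathcal F_\Pi=\{1-\pi(\cdot):\pi\in\Pi\}.$$

The behavior policy may see the hidden state. We assume that it gives every action positive probability, and that each episode records the product $\mu\ge1/B$ of the probabilities of the actions taken. The importance-weighted estimate is $\widehat V(\pi)=\frac1n\sum_i\pi(\tau_i)G_i/\mu_i$.

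**Corollary 5.1.** *Under these assumptions, if $r=1+\mathrm{cd}_\gamma(\mathcal F_\Pi)$ is finite and $n\ge2$, then*

$$\mathbb E\Bigl|\sup_{\pi\in\Pi}\widehat V(\pi)-V^*\Bigr|\le B\Bigl(3\gamma+\alpha(n,r)+\frac1{2\sqrt n}\Bigr).$$

*Conversely, let $d$ be an integer with $1\le d\le\mathrm{cd}_\gamma(\mathcal F_\Pi)$. Any procedure that estimates $V^*$ from $n$ episodes, even with adaptively chosen actions, has mean absolute error at least $\gamma/2-n^2/(4d)$ in some environment.*

**Scope.** The proof is in Appendix D. The bound depends on the observation alphabet only through the dimension of $\mathcal F_\Pi$, and it needs no visitation condition. The factor $B$ is exponential in $T$ when there are at least two actions. Unknown propensities are not covered.

## 6 Conclusion

For bounded losses and discrete distributions, the conflict dimension decides whether the optimal error can be estimated independently of the alphabet. In multiclass classification, this task and learning are incomparable.

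Three limitations remain. The bounds on $n^*$ match only up to a polynomial. The results certify that an error level is attainable, without certifying the particular trained model; Theorem 4.2 shows that this distinction is unavoidable. Finally, non-atomic distributions need further regularity assumptions, because the dimension examines only finite sets.

## A Proofs for containers and removal

Let $V$ be a finite set and $\mathcal C$ a family of nonempty subsets of $V$. A family $\mathcal K\subseteq2^V$ is *hereditary* if it is closed under taking subsets. It *shatters* a sequence of nonempty sets if it contains all their transversals. The empty sequence has the single transversal $\emptyset$. If a hereditary family shatters no sequence of $D$ members of $\mathcal C$, then it shatters no longer one.

For weights $m:\mathcal C\to[0,\infty)$ and $A\subseteq V$, write $m[A]=\sum_{S\in\mathcal C,\,S\subseteq A}m(S)$.

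**Lemma A.1** (Containers). *Suppose a nonempty hereditary family $\mathcal K$ shatters no sequence of $D$ members of $\mathcal C$. Let $m[V]\le1$, $\lambda\ge2$ and $\delta\in(0,1)$. There are random sets $A_J\subseteq V$, indexed by $J\in\mathcal K$, such that, with $W_J=\{v:\Pr(v\in A_J)\ge1-\delta\}$:*

*(i) $\mathbb E\,m[A_J]\le1/\lambda$;*

*(ii) every $F\in\mathcal K$ has a subset $J$ with $|J|\le D\ln\lambda/\delta$ and $F\subseteq W_J$;*

*(iii) if all members of $\mathcal C$ have size at most $1/(2\delta)$, then $m[W_J]\le2/\lambda$.*

*Proof.* Give a sequence $\sigma=(S_1,\dots,S_j)$ from $\mathcal C$ the weight $w(\sigma)=\prod_i\lambda m(S_i)$. Write $\sigma\sim J$ if $J\cup\tau\in\mathcal K$ for every transversal $\tau$ of $\sigma$. Put $Z(J)=\sum_{\sigma\sim J}w(\sigma)$.

Every $\sigma\sim J$ is shattered, so it has length less than $D$. For $J\in\mathcal K$, the empty sequence contributes one. Therefore

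$$1\le Z(J)\le\sum_{j<D}\lambda^j\le\lambda^D. \tag{4}$$

Draw $\sigma\sim J$ with probability $w(\sigma)/Z(J)$, and set $A_J=\{v:\sigma\sim J\cup\{v\}\}$. By heredity,

$$\Pr(v\in A_J)=Z(J\cup\{v\})/Z(J). \tag{5}$$

(i) A member $S$ of $\mathcal C$ lies in $A_J$ exactly when the extended sequence satisfies $(\sigma,S)\sim J$. Every nonempty sequence counted in $Z(J)$ arises from exactly one such pair. Hence $\lambda\,\mathbb E\,m[A_J]=(Z(J)-1)/Z(J)\le1$.

(ii) Start with $J=\emptyset$. While some $v\in F$ lies outside $W_J$, add it to $J$. The set $J$ stays in $\mathcal K$ because $J\subseteq F$. By (5), each addition multiplies $Z(J)$ by less than $1-\delta\le e^{-\delta}$. By (4), there are at most $D\ln\lambda/\delta$ additions.

(iii) If $S\in\mathcal C$ lies in $W_J$, a union bound gives $\Pr(S\subseteq A_J)\ge1/2$. Thus $m[W_J]\le2\,\mathbb E\,m[A_J]$. □

**Lemma A.2** (Removal). *Suppose a hereditary family $\mathcal K$ shatters no sequence of $D$ members of $\mathcal C$, and all members of $\mathcal C$ have size at most $r$. Let $q$ be a distribution on $V$, let $\eta\in(0,1)$, and let $N\ge4Dr/\eta$. If the set of $N$ independent draws from $q$ belongs to $\mathcal K$ with probability at least $1/2$, then some $W\subseteq V$ with $q(W)\ge1-\eta$ contains no member of $\mathcal C$.*

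*Proof.* Suppose instead that every such $W$ contains a member of $\mathcal C$. Put $\theta=\eta/(4r)$. For a hereditary family $\mathcal L$, let $a_j(\mathcal L)$ be the probability that the set of $j$ draws belongs to $\mathcal L$. This is nonincreasing in $j$. Define

$$\Psi(\mathcal L)=\max_{0\le j\le N}e^{\theta j}a_j(\mathcal L).$$

We claim that if $\Psi(\mathcal L)>1$, then for some $S\in\mathcal C$ the hereditary family

$$\mathcal L_S=\{R:R\cup\{v\}\in\mathcal L\text{ for all }v\in S\}$$

satisfies $\Psi(\mathcal L_S)\ge\Psi(\mathcal L)/2$.

To see this, note that the maximum is attained at some $j\ge1$. Hence $a_j(\mathcal L)\ge e^{-\theta}a_{j-1}(\mathcal L)>0$. Let $R$ be the set of $j-1$ draws, conditioned on belonging to $\mathcal L$, and let $u(v)=\Pr(R\cup\{v\}\notin\mathcal L)$. Then

$$\mathbb E_q u=1-a_j(\mathcal L)/a_{j-1}(\mathcal L)\le\theta.$$

By Markov's inequality, $\{v:u(v)\le1/(4r)\}$ has mass at least $1-\eta$. It therefore contains some $S\in\mathcal C$. A union bound over $S$ gives

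$$a_{j-1}(\mathcal L_S)\ge\tfrac34a_{j-1}(\mathcal L)\ge\tfrac34a_j(\mathcal L).$$

Since $\theta\le1/4$, we get $\Psi(\mathcal L_S)\ge\frac34e^{-\theta}\Psi(\mathcal L)\ge\Psi(\mathcal L)/2$. This proves the claim.

Initially $\Psi(\mathcal K)\ge e^{\theta N}/2\ge e^D/2>2^{D-1}$. We can thus apply the claim $D$ times in succession, obtaining $S_1,\dots,S_D$. The final family has positive $\Psi$, so it is nonempty and contains $\emptyset$. This says that $\mathcal K$ shatters $S_1,\dots,S_D$, a contradiction. □

The next lemma is the usual compression bound (Littlestone & Warmuth, 1986).

**Lemma A.3.** *Let $n\ge2$, $k\ge1$, and let $\mathsf G$ be a set of at most $n+1$ elements. Fix a function $g_J:\mathcal Z\to[0,1]$ for each $J\subseteq\mathcal Z\times\mathsf G$ of size at most $k$. Then*

$$\mathbb E\max_J\langle g_J,p-\hat p_n\rangle\le3\sqrt{k\ln n/n},$$

*where the maximum is over those $J$ whose first coordinates all occur in the sample.*

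*Proof.* We may assume $k\le n$, since otherwise the bound exceeds one. Each such $J$ is described by at most $k$ elements of $[n]\times\mathsf G$. There are at most $(n(n+1)+1)^k\le n^{3k}$ descriptions.

Fix a description and condition on the samples it names. These samples contribute at most $k/n$ to the deviation. By Hoeffding's lemma, the contribution $Y$ of the others satisfies $\mathbb Ee^{sY}\le e^{s^2/(8n)}$ for all $s$. The expected maximum is therefore at most $k/n+\sqrt{3k\ln n/(2n)}\le3\sqrt{k\ln n/n}$. □

We now combine the lemmas in a form that covers both Theorem 3.1 and Theorem 4.1.

**Proposition A.4.** *Let $n\ge2$ and $r\ge1$ be integers, let $\beta\ge0$, and let $p$ have finite support $\mathcal Z_0$. Let $\mathsf G\subseteq[0,1]$ contain $1$ and have at most $n+1$ elements. Put $V=\mathcal Z_0\times\mathsf G$.*

*Let $\mathcal K_0\subseteq2^V$ be hereditary. Let $\mathcal C_1,\mathcal C_2$ be families of nonempty subsets of $V$ of size at most $r$, with no member of $\mathcal C_1$ containing a pair $(z,1)$. Let $\mathcal K_1$ consist of the sets that contain no member of $\mathcal C_1$. Assume:*

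*(H1) each $f\in\mathcal F$ has a rounding $\tilde f:\mathcal Z_0\to\mathsf G$ with $\tilde f\le f+1/n$ whose graph belongs to $\mathcal K_0$;*

*(H2) $\mathcal K_0$ shatters no sequence of $r$ members of $\mathcal C_1$;*

*(H3) $\mathcal K_1$ shatters no sequence of $r$ members of $\mathcal C_2$;*

*(H4) whenever $t:\mathcal Z_0\to\mathsf G$ and the graph of $t$ over $U\subseteq\mathcal Z_0$ contains no member of $\mathcal C_2$, we have $L(p)\le\langle t,p\rangle+\beta+p(\mathcal Z_0\setminus U)$.*

*Then $L(p)-\mathbb EL(\hat p_n)\le\beta+\alpha(n,r)$.*

*Proof.* We may assume $r\le n$, since otherwise $\alpha(n,r)\ge1$. For $S\in\mathcal C_1$, define

$$m(S)=e^{-1}\prod_{(z,t)\in S}\frac{p(z)}{|\mathsf G|}.$$

Then $m[V]\le e^{-1}\prod_{(z,t)\in V}(1+p(z)/|\mathsf G|)\le1$. For $A\subseteq V$, put

$$t_A(z)=\min\bigl(\{t:(z,t)\in A\}\cup\{1\}\bigr).$$

*Step 1: few conflicts imply an attainable error.* We show that

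$$m[A]\le n^{-10r}\quad\Longrightarrow\quad L(p)\le\langle t_A,p\rangle+\beta+1/n. \tag{6}$$

Let $q$ be the law of $(z,t_A(z))$ for $z\sim p$. Put $N=4r^2n$, so that $N|\mathsf G|\le4n^3(n+1)\le n^7$.

A sample of $N$ draws from $q$ contains a given $S\in\mathcal C_1$ with probability at most $N^{|S|}\prod_{v\in S}q(v)$. This vanishes unless $S$ lies in the graph of $t_A$. In that case $S\subseteq A$, because $S$ contains no pair $(z,1)$. The sample therefore fails to belong to $\mathcal K_1$ with probability at most

$$e(N|\mathsf G|)^r\,m[A]\le e\,n^{-3r}<1/2.$$

By (H3), Lemma A.2 applies with $D=r$ and $\eta=1/n$. It gives a set $W$ with $q(W)\ge1-1/n$ that contains no member of $\mathcal C_2$. Applying (H4) to $U=\{z:(z,t_A(z))\in W\}$ proves (6).

*Step 2: replace each model by a compressed function.* By (H2), Lemma A.1 applies to $\mathcal K_0$ and $\mathcal C_1$ with $D=r$ and $\lambda=n^{11r}$. The sets $A_J$ depend on $p$ but not on the sample. For $J\in\mathcal K_0$, we use either of two constructions.

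- For any $\delta\in(0,1)$, put $g_J=\mathbb E\,t_{A_J}$ and $\delta'=\delta$. By Lemma A.1(i) and Markov's inequality, (6) applies to $A_J$ with probability at least $1-1/n$.
- For $\delta=1/(2r)$, put $g_J=t_{W_J}$ and $\delta'=0$. By Lemma A.1(iii), (6) applies to $W_J$.

In both cases,

$$L(p)\le\langle g_J,p\rangle+\beta+2/n,\qquad g_J(z)\le t+\delta'\ \text{ for all }(z,t)\in W_J. \tag{7}$$

For $J\notin\mathcal K_0$, put $g_J=0$.

*Step 3: apply compression.* Fix the sample $z_1,\dots,z_n$ and any $f\in\mathcal F$. By (H1), the set $F=\{(z_i,\tilde f(z_i)):i\in[n]\}$ belongs to $\mathcal K_0$. Lemma A.1(ii) gives $J\subseteq F$ with $F\subseteq W_J$ and $|J|\le k:=11r^2\ln n/\delta$. By (7),

$$L(p)-\langle f,\hat p_n\rangle\le\beta+\delta'+3/n+\langle g_J,p-\hat p_n\rangle.$$

Take the supremum over $f$ and apply Lemma A.3. With $\rho=r\ln n/\sqrt n$, we have $3/n\le4\rho$, and so

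$$L(p)-\mathbb EL(\hat p_n)\le\beta+\delta'+4\rho+3\sqrt{11}\,\rho/\sqrt\delta\le\beta+\delta'+14\rho/\sqrt\delta.$$

If $\rho<1$, the first construction with $\delta=\rho^{2/3}$ gives the bound $\beta+15\rho^{2/3}$. This bound is trivial if $\rho\ge1$. The second construction gives $\beta+20\sqrt r\,\rho$. □

## B Proofs for optimal-error estimation

It suffices to prove upper bounds on the optimism for finitely supported $p$. Indeed, for fixed $n$, both $L(p)$ and $\mathbb EL(\hat p_n)$ are continuous in total variation, as is the Bayes error.

*Proof of Theorem 3.1(a).* Adding $a$ to every threshold subtracts $a$ from every deficit. Since $r>\mathrm{cd}_\gamma$, the following therefore holds for every real $a$:

$$\Delta(S_i)\ge a+\gamma\ \text{ for all }i\in[r]\quad\Longrightarrow\quad\text{some transversal }\tau\text{ has }\Delta(\tau)>a. \tag{8}$$

We apply Proposition A.4 with $\mathsf G=\{0,1/n,\dots,1\}$, $\beta=3\gamma$, and the following families:

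- $\mathcal K_0$ consists of the feasible sets.
- $\mathcal C_1$ consists of the $\gamma$-conflicts of size at most $r$ with all thresholds below one.
- $\mathcal C_2$ consists of the $2\gamma$-conflicts of size at most $r$.

Rounding up gives (H1), and (8) with $a=0$ gives (H2).

For (H3), take $r$ members of $\mathcal C_2$. By (8) with $a=\gamma$, they have a transversal of deficit greater than $\gamma$. Requirements with threshold one are never violated, so deleting them leaves this deficit unchanged. The transversal thus contains a member of $\mathcal C_1$, and it is not in $\mathcal K_1$.

For (H4), let $S$ be the graph of $t$ over $U$. If $\Delta(S)\ge3\gamma$, then (8) with $a=2\gamma$ and $S_1=\dots=S_r=S$ produces a member of $\mathcal C_2$ inside $S$. Hence $\Delta(S)<3\gamma$, and some $f\in\operatorname{conv}\mathcal F$ satisfies $f\le t+3\gamma$ on $U$. It follows that

$$L(p)\le\langle f,p\rangle\le\langle t,p\rangle+3\gamma+p(\mathcal Z_0\setminus U).$$

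Proposition A.4 now bounds $b_n$, and McDiarmid's inequality gives (3). □

*Proof of Theorem 3.1(b).* Let $S_1,\dots,S_d$ be $\gamma$-conflicts with feasible transversals. Each of their requirements belongs to a feasible set, so all thresholds are nonnegative.

By the minimax theorem, there is a distribution $w_i$ on $S_i$ with $\mathbb E_{w_i}[f(z)-t]\ge\gamma$ for every $f\in\mathcal F$. Let $p$ be the law of $z$, and $\bar t$ the mean of $t$, under $\frac1d\sum_iw_i$. Then

$$L(p)\ge\bar t+\gamma. \tag{9}$$

Generate each sample by drawing a uniform index $i\in[d]$ and then a requirement from $w_i$. Call a draw a *repeat* if its index appeared earlier. The expected number of repeats is at most $n^2/(2d)$. The other draws lie in a transversal and are therefore feasible. Bounding the loss of each repeat by one gives $\mathbb EL(\hat p_n)\le\bar t+n/(2d)$. With (9), this proves the first inequality.

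For the second, draw $(z_i,t_i)\sim w_i$ independently for $i\in[d]$, and put $p'=\frac1d\sum_i\delta_{z_i}$. Feasibility gives

$$\mathbb EL(p')\le\bar t. \tag{10}$$

An $n$-sample from the random distribution $p'$ and an $n$-sample from $p$ can be coupled to agree whenever no index repeats. We may assume that an estimator takes values in $[0,1]$, so its means in these two experiments differ by at most $n^2/(2d)$. If its worst-case mean absolute error is $\varepsilon$, then (9) and (10) give $\gamma\le2\varepsilon+n^2/(2d)$. □

*Proof of Remark 3.1.* Use $p$ and $p'$ from the preceding proof. Independence gives $\mathbb E\|p-p'\|_2^2\le1/d$. Also $\|f-c\|_2^2\le s$, because $|f-c|\le1$. Constants are orthogonal to $p-p'$, so (9), (10) and the Cauchy–Schwarz inequality give

$$\gamma\le\mathbb E\sup_f\langle f,p-p'\rangle\le\sqrt{s/d}.\qquad\square$$

*Proof of Proposition 3.1.* (a) Take all binary classifiers on $k$ inputs. The $k$ pairs of opposite labels, with thresholds zero, give $\mathrm{cd}_{1/2}\ge k$. The alphabet has $2k$ symbols, so $b_n\le\sup_p\frac12\mathbb E\|p-\hat p_n\|_1\le\sqrt{k/(2n)}$.

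(b) Let $\mathcal Z=[k^2]\times\{+,-\}$, and take the compact convex class

$$\mathcal F=\Bigl\{f\in[0,1]^{\mathcal Z}:\ \sum_j\bigl(1-f(j,+)-f(j,-)\bigr)_+\le k\Bigr\}.$$

For uniform $p$, we have $L(p)\ge\frac12-\frac1{2k}$. Given a sample, assign loss zero to the first observed symbol of each pair and loss one to all other symbols. This function belongs to $\mathcal F$, and its expected training loss is at most $n/(2k^2)$. Hence $b_n\ge1/4$ for $n\le k^2/4$.

Now suppose that $d\ge3k/\gamma$ and that the $\gamma$-conflicts $S_1,\dots,S_d$ have feasible transversals. Let $t_i(z)\in[0,1]$ be the minimum of one and the thresholds attached to $z$ in $S_i$. Put $y_{ij}=(1-t_i(j,+)-t_i(j,-))_+$. The function $\min\{1,t_i+\gamma/2\}$ cannot belong to $\mathcal F$, so

$$\sum_j(y_{ij}-\gamma)_+>k\qquad\text{for every }i. \tag{11}$$

We build a set $J\subseteq[k^2]$ greedily. At each step, choose $j\notin J$ for which at least two unused conflicts have $y_{ij}>\gamma$. Mark as used the two unused conflicts with the largest $y_{ij}$. Let $c_j\in(\gamma,1]$ be the smaller of their two values, and add $j$ to $J$. Every conflict that remains unused has $y_{ij}\le c_j$.

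A step is possible whenever $\sum_{j\in J}c_j\le k$. In that case $|J|\le k/\gamma$, so at least $k/\gamma$ conflicts are unused. Since $c_j-\gamma\le(1-\gamma)c_j$, inequality (11) shows that each of them has $\sum_{j\notin J}(y_{ij}-\gamma)_+>\gamma k$. Each thus has more than $\gamma k$ indices $j\notin J$ with $y_{ij}>\gamma$. There are only $k^2$ indices, so two unused conflicts share one.

We therefore reach $\sum_{j\in J}c_j>k$. If $i$ and $i'$ were used for $j$, then one of $t_i(j,+)+t_{i'}(j,-)$ and $t_{i'}(j,+)+t_i(j,-)$ is at most $1-c_j$. Select the corresponding two requirements for each $j\in J$. The selected requirements form part of a transversal, and no member of $\mathcal F$ meets them all. By compactness they are infeasible, a contradiction. □

## C Proofs for error estimation without learning

### C.1 The characterization for 0–1 losses

*Proof of Theorem 4.1.* Attaching threshold zero to each point of a $\gamma$-hard set gives a $\gamma$-conflict. Hence $\mathrm{nd}_\gamma\le\mathrm{cd}_\gamma$, and necessity follows from Theorem 3.1(b).

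For the upper bound, apply Proposition A.4 with $\mathsf G=\{0,1\}$, $\beta=\gamma$ and $r=\max\{r_1,r_2,r_3\}$. Let $\mathcal K_0$ consist of the sets $F$ for which $\{z:(z,0)\in F\}$ is realizable. Let $\mathcal C_1$ consist of the sets $S\times\{0\}$ with $S$ unrealizable and $|S|\le r_2$. Define $\mathcal C_2$ in the same way with $|S|\le r_1$.

Condition (H1) holds with $\tilde f=f$. An unrealizable set of size at most $j$ is $(1/j)$-hard, as its uniform distribution shows. So $\mathcal K_0$ shatters no $r_3$ members of $\mathcal C_1$, which gives (H2). Likewise, any $r_2$ members of $\mathcal C_2$ have an unrealizable transversal. This transversal belongs to $\mathcal C_1$, which gives (H3).

For (H4), put $U_0=\{z\in U:t(z)=0\}$. The claim is trivial if $U_0$ is empty. Otherwise, all transversals of $r_1$ copies of $U_0$ are realizable, so $U_0$ is not $\gamma$-hard. Thus $L(p(\cdot\mid U_0))<\gamma$, and

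$$L(p)\le\gamma+p(\mathcal Z_0\setminus U_0)\le\gamma+\langle t,p\rangle+p(\mathcal Z_0\setminus U).$$

This proves the bound on $b_n$, and hence sufficiency. The last assertion follows by letting $\gamma\to0$. □

### C.2 The separation

We use the following theorem of Januszkiewicz & Świątkowski (2003), in the form stated by Brukhim et al. (2022).

**Theorem C.1.** *For every $D\ge2$, there are a finite group and subgroups $H_1,\dots,H_D$ with the following properties.*

*(i) For every $i$, the subgroup $M_i=\bigcap_{j\ne i}H_j$ is not contained in $H_i$.*

*(ii) Let $\Gamma_D$ be the graph with vertices $(i,gH_i)$, in which distinct vertices are adjacent when their cosets intersect. Then $\Gamma_D$ has no induced four-cycle.*

The next bound is also known (Farber, 1989; Alekseev, 2007). We include its short proof.

**Lemma C.2.** *A graph on $N$ vertices with no induced four-cycle has at most $1+\binom N2$ maximal cliques.*

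*Proof.* Use induction on $N$, and delete a vertex $v$. Those maximal cliques $Q$ for which $Q\setminus\{v\}$ is maximal in the smaller graph map injectively to its maximal cliques.

Any other maximal clique $Q$ contains $v$, and $Q\setminus\{v\}$ extends by some vertex $u\ne v$ not adjacent to $v$. The common neighbors of $u$ and $v$ form a clique, since there is no induced four-cycle. By maximality, $Q$ consists of $v$ and all these common neighbors. So there are at most $N-1$ such cliques. □

*Proof of Theorem 4.2.* Let $\mathcal X=\{1,2,\dots\}$. Identify a vertex $(i,c)$ of $\Gamma_D$ with the example having input $i$ and label $(D,c)$. A clique contains at most one example with a given input.

For every maximal clique $Q$ of every $\Gamma_D$, introduce a new label $*_Q$. Let $h_Q$ agree with the examples in $Q$ and output $*_Q$ on all other inputs. Let $\mathcal H$ consist of these classifiers.

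(a) Let $\Gamma$ be the graph whose vertices are the examples classified correctly by some member of $\mathcal H$. Join two vertices when a single classifier is correct on both. On the unstarred examples, $\Gamma$ is the disjoint union of the graphs $\Gamma_D$. A vertex labeled $*_Q$ is classified correctly only by $h_Q$, so its neighbors form a clique. Thus $\Gamma$ has no induced four-cycle.

Every clique of $\Gamma$ is classified correctly by one classifier. If it contains a label $*_Q$, use $h_Q$. Otherwise, extend it to a maximal clique of some $\Gamma_D$. Consequently $1-L(p)$ is the supremum of $p(Q)$ over the cliques $Q$ of $\Gamma$.

Draw $z_1,\dots,z_{2n}$ from $p$. Let $\mathcal Q$ be the family of maximal cliques of the subgraph that these samples induce. By Lemma C.2, $|\mathcal Q|\le(2n)^2$. Moreover,

$$L(\hat p_{2n})-L(\hat p_n)\le\max_{Q\in\mathcal Q}\frac1{2n}\sum_{i=1}^n\bigl(\mathbf 1_Q(z_i)-\mathbf 1_Q(z_{n+i})\bigr).$$

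Swapping $z_i$ with $z_{n+i}$ preserves both $\mathcal Q$ and the law of the sample. We may therefore insert independent random signs in the sum. The sub-Gaussian maximal inequality gives

$$\mathbb EL(\hat p_{2n})-\mathbb EL(\hat p_n)\le\sqrt{\ln(2n)/n}.$$

Since $p$ is discrete, $\mathbb E\|\hat p_N-p\|_1\to0$, and so $\mathbb EL(\hat p_N)\to L(p)$. Summing over the sample sizes $2^jn$ and applying the Cauchy–Schwarz inequality gives

$$L(p)-\mathbb EL(\hat p_n)\le\sqrt{\frac{\ln(2n)}n}\sum_{j\ge0}2^{-j/2}\sqrt{j+1}\le(1-2^{-1/2})^{-3/2}\sqrt{\frac{\ln(2n)}n}.$$

The constant is less than $6.31$. Adding $1/(2\sqrt n)$ as in (2) proves (a).

(b) Fix $D$, and draw $g$ uniformly from the corresponding group. Let $p_g$ be uniform on the examples $(i,(D,gH_i))$ for $i\in[D]$. These examples form a clique, so $p_g$ is realizable.

A test input $i$ is absent from the training sample with probability $(1-1/D)^n$. Given the labels of all other inputs, $g$ is uniform on a coset of $M_i$. The label of $i$ is then uniform on $[M_i:M_i\cap H_i]\ge2$ values. Every learner thus has average error at least $\frac12(1-1/D)^n$. Letting $D\to\infty$ proves (b). □

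### C.3 The Natarajan dimension

*Proof of Theorem 4.3.* Let $p$ have finite support $V$, and let $\mathcal K$ consist of the realizable subsets of $V$. Let $\mathcal C$ consist of the pairs $\{(x,y),(x,y')\}\subseteq V$ with $y\ne y'$. A shattered sequence of such pairs must have distinct inputs, so its length is at most $d_{\rm Nat}$.

Give each pair the weight $2p(x)p(y\mid x)p(y'\mid x)$. These weights sum to at most one. Apply Lemma A.1 with $D=d_{\rm Nat}+1$, $\lambda=n^2$ and $\delta=1/4$.

Fix $J\in\mathcal K$. Write $w_x=p(W_J\mid x)$ and $a_x=\max_yp(y\mid x)$. The pairs in $W_J$ with input $x$ have total weight at least $p(x)\,w_x(w_x-a_x)_+$. Hence

$$\mathbb E_x(w_x-a_x)_+^2\le m[W_J]\le2/n^2.$$

Since $\mathbb E_xa_x=1-L^*(p)$, the function $g_J=1-\mathbf 1_{W_J}$ satisfies $\langle g_J,p\rangle\ge L^*(p)-\sqrt2/n$.

For any $h\in\mathcal H$, the correctly classified sample points form a set $F\in\mathcal K$. Lemma A.1(ii) gives $J\subseteq F$ with $|J|\le8D\ln n$ and $F\subseteq W_J$. Thus $\langle g_J,\hat p_n\rangle\le\langle f_h,\hat p_n\rangle$. Lemma A.3, with $\mathsf G$ a singleton, now yields

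$$L^*(p)-\frac{\sqrt2}n-3\ln n\sqrt{\frac{8D}n}\le\mathbb EL(\hat p_n)\le L(p).$$

This extends to discrete $p$ by continuity. Adding the standard deviation, which is at most $1/(2\sqrt n)$, gives the stated bound.

Conversely, suppose $d$ inputs are Natarajan-shattered. The uniform distribution on the $2d$ witnessing examples has Bayes error $1/2$. The uniform distribution on a random transversal has $L=0$. The coupling in the proof of Theorem 3.1(b) shows that every estimator has worst-case expected distance at least $1/4-n^2/(4d)$ from the target interval. If $d_{\rm Nat}=\infty$, the worst-case distance is therefore at least $1/4$ for every $n$. □

## D Proof for the off-policy evaluation application

*Proof of Corollary 5.1.* Each $\widehat V(\pi)$ is unbiased, so $\mathbb E\sup_\pi\widehat V(\pi)\ge V^*$. Put $u_i=G_i/(B\mu_i)\in[0,1]$ and $\bar u=\mathbb Eu_i$. We may assume $\bar u>0$, since otherwise all values and estimates vanish.

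Retain episode $i$ independently with probability $u_i$, and let $N$ be the number retained. Given $N$, the retained histories are i.i.d. from $p'(\tau)=\mathbb E[u_1\mathbf 1\{\tau_1=\tau\}]/\bar u$. With $L$ defined by $\mathcal F_\Pi$, we have $V^*=B\bar u(1-L(p'))$. Jensen's inequality over the retention decisions gives

$$\mathbb E\sup_\pi\widehat V(\pi)\le\frac Bn\,\mathbb E\bigl[N(1-L(\hat p'_N))\bigr]\le V^*+\frac Bn\max_{1\le j\le n}j\,b_j,$$

where the case $N=0$ contributes zero.

The function $j\,\alpha(j,r)$ is increasing for $j\ge2$, and $n\,\alpha(n,r)\ge1$. Theorem 3.1(a) therefore bounds the maximum by $n(3\gamma+\alpha(n,r))$. Changing one episode moves $\sup_\pi\widehat V(\pi)$ by at most $B/n$, so its standard deviation is at most $B/(2\sqrt n)$. This proves the upper bound.

For the lower bound, associate an environment with each discrete distribution $p$ on histories. The environment draws a hidden history $\tau\sim p$ and displays its observations regardless of the actions taken. It pays one at the end exactly when all actions agree with $\tau$. Then $V(\pi)=\sum_\tau p(\tau)\pi(\tau)$, so $V^*=1-L(p)$. Any $n$ interactive episodes can be simulated from $n$ independent draws from $p$. Theorem 3.1(b) completes the proof. □
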